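# A Short Proof of the Logarithmic Lower Bound for Bandit Problems without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-armed bandit whose mean rewards are linear functions of an observed covariate. Goldenshluger and Zeevi (2011) proved that if the oracle rule does not induce persistent excitation, then the minimax expected number of inferior pulls in $n$ stages is at least of order $\ln n$. We give a short, self-contained proof of both of their theorems, under the original assumptions and with explicit constants. The lower bound is obtained by taking logarithms in one pathwise inequality between error counts and applying Jensen's inequality. No hypothesis test or data-processing inequality is needed, and the alternative configuration is given by a single formula, with no case distinctions.

**Keywords:** Bandit with covariates, persistent excitation, inferior sampling rate, minimax lower bound, Jensen's inequality.

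## I. Introduction

In the bandit problem of Robbins (1952), a decision maker learns about an arm only by pulling it, and so has to pull inferior arms from time to time. Lai and Robbins (1985) determined how often: for a policy that performs well at all parameter values, the expected number of such pulls in $n$ stages is at least of order $\ln n$. Finite-sample minimax versions were given by Kulkarni and Lugosi (2000) and by Bubeck, Perchet and Rigollet (2013).

Side information can remove this cost. If the identity of the better arm depends on an observed covariate, correct decisions may themselves supply enough data on both arms, and the expected number of errors can stay bounded [see Wang, Kulkarni and Poor (2005)]. Goldenshluger and Zeevi (2011) found a necessary condition for this in the linear model. The covariates that the oracle assigns to each arm must be varied enough to identify that arm's parameters, a property called *persistent excitation*. When it fails, they prove a minimax lower bound of order $\ln n$, first for a two-point covariate distribution and then for any bounded non-degenerate one. Related diversity conditions appear in Hao, Lattimore and Szepesvári (2020) and Wu, Yang and Shen (2020). For finitely many covariate values, Papini et al. (2021) deduce the necessity of such a condition from an asymptotic regret lower bound.

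The shortest proofs of such bounds known to us begin by computing a Kullback–Leibler divergence, and then convert it into a number of errors by a separate result. Goldenshluger and Zeevi (2011), Bubeck, Perchet and Rigollet (2013) and Lattimore and Szepesvári (2020) construct hypothesis tests and use the inequality of Bretagnolle and Huber (1979). Kaufmann, Cappé and Garivier (2016) and Garivier, Ménard and Stoltz (2019) reduce the data to a Bernoulli variable and then estimate the binary divergence. Balsubramani (2026) gives a recent account of both methods.

This note shows that the conversion can be omitted. Fix two configurations of the arms, and count the errors of a policy twice, once against each oracle. If the counts are $N_0$ and $N_1$, and the oracles disagree at $M$ stages, then on every sample path

$$(1+N_0)(1+N_1)\ge 1+M. \tag{1}$$

Multiplying by the likelihood ratio, taking logarithms and averaging gives the lower bound; see Lemma 1. The probability that the oracles disagree does not enter the leading constant, so it is enough to know that it is positive. This allows a crude choice of the second configuration, which replaces the case analysis that makes up most of the original proof. The two theorems below are due to Goldenshluger and Zeevi; our contribution is the proof.

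## II. Formulation and Main Results

### A. The model.

Let $X,X_1,X_2,\ldots$ be i.i.d. real random variables with distribution $P_X$, and put $Z=(1,X)^T$ and $Z_t=(1,X_t)^T$. Arm $i\in\{1,2\}$ has a parameter $\theta_i=(\alpha_i,\beta_i)^T$, and $\theta=(\theta_1,\theta_2)\in\mathbb R^4$ is called a *configuration*. At stage $t$ the decision maker sees $X_t$, selects an arm $\pi_t$, and receives

$$Y_t=\theta_{\pi_t}^TZ_t+\varepsilon_t^{(\pi_t)}.$$

The errors $\varepsilon_t^{(i)}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. The sequence $\pi=\{\pi_t\}$ is a *policy* if each $\pi_t$ is measurable with respect to the $\sigma$-field $\mathcal F_{t-1}$ generated by $X_1,Y_1,\ldots,X_{t-1},Y_{t-1},X_t$.

The *oracle rule* selects $\pi^*(\theta,x)=\operatorname{argmax}_i\{\alpha_i+\beta_ix\}$, with ties resolved in any fixed way. The *inferior sampling rate* of a policy is $T_{\inf}(n)=\sum_{t=1}^nI\{\pi_t\ne\pi^*(\theta,X_t)\}$. For a set $\Theta$ of configurations, write

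$$S_n(\pi,\Theta)=\sup_{\theta\in\Theta}\mathbb E^\pi_\theta\,[T_{\inf}(n)],\qquad S_n^*(\Theta)=\inf_\pi S_n(\pi,\Theta).$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\lambda_{\min}$ denotes the smallest eigenvalue, and $o(1)$ refers to $n\to\infty$ with everything else fixed.

### B. A lower bound for two-point covariates.

Let $\Theta_\eta$ consist of the configurations whose regression lines cross at $x=0$ and for which $\|\theta_1-\theta_2\|\ge\eta>0$.

**Theorem 1:** *If $X=\pm1$ with probability $1/2$ each, then*

$$S_n^*(\Theta_\eta)\ge\big(\tfrac12-o(1)\big)\,\sigma^2\eta^{-2}\ln n .$$

*The same bound holds for the subset of $\Theta_\eta$ formed by $\theta^{(0)}=(0,0,0,\eta)$ and $\theta^{(1)}=(\eta,\eta,\eta,0)$.*

*Remarks:*

1) The pair of configurations is that of Goldenshluger and Zeevi (2011), and $1/2$ is the constant obtained in their proof.

2) The pair does not depend on $n$. Hence every policy has $\limsup_n\mathbb E_\theta^\pi[T_{\inf}(n)]/\ln n>0$ at one of the two configurations, which is their Corollary 1.

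### C. A lower bound in the absence of persistent excitation.

The design matrix of arm $i$ before stage $t$ is $Q_i^\pi(t)=\sum_{s<t}Z_sZ_s^T\,I\{\pi_s=i\}$.

**Definition 1:** A policy $\pi$ *does not induce persistent excitation* for $\theta$ if there are an arm $i$ and a constant $K<\infty$ such that, under $\theta$, $\lambda_{\min}\{Q_i^\pi(t)\}\le K$ almost surely for every $t$.

The main result concerns a non-degenerate covariate with $|X|\le r$. For such a covariate put

$$\rho=\sqrt{1+r^2},\qquad \lambda=\lambda_{\min}\{\mathbb E\,ZZ^T\}.$$

Then $\|Z\|\le\rho$, and $\lambda>0$ because $\det\mathbb E\,ZZ^T=\operatorname{Var}X>0$.

**Theorem 2:** *Let $X$ be non-degenerate with $|X|\le r$. Let $\theta^{(0)}=(\theta_1,\theta_2)$ be a configuration with $\|\theta_1-\theta_2\|=\eta>0$ for which the oracle rule does not induce persistent excitation. Then there is a configuration $\theta^{(1)}$ with $\|\theta^{(0)}-\theta^{(1)}\|=C_1\eta$ such that, for all large $n$,*

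$$S_n^*\big(\{\theta^{(0)},\theta^{(1)}\}\big)\ge C_2\,\sigma^2\eta^{-2}\ln n .$$

*The constants are $C_1=2\rho/\sqrt\lambda$ and $C_2=\lambda/(4\rho^4)$, and so depend only on $r$ and $P_X$.*

*Remarks:*

1) As in the original theorem, how large $n$ must be may depend on the configuration and on $\sigma$. Inequality (3) below holds for every $n$.

2) The proof makes no use of the dimension. It applies unchanged to $X\in\mathbb R^d$ with $\|X\|\le r$ and a non-singular covariance matrix.

### D. Relation to earlier proofs.

Goldenshluger and Zeevi (2011) set up a test at each stage, bound its errors by the Bretagnolle–Huber inequality, and sum over the stages. For Theorem 2 they then distinguish whether or not the oracle ever pulls the unexcited arm. If it does, they compute the smallest eigenvalue in closed form, locate an atom of $P_X$ through the equality case of the Cauchy–Schwarz inequality, and solve a linear system for a new regression line. Finally they modify their key lemma to cover this case. We keep their idea of moving the unexcited arm in a direction that the oracle's observations cannot detect, but need none of these steps.

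The closest general method is that of Garivier, Ménard and Stoltz (2019), which also avoids tests. It bounds the divergence below by the binary divergence between the two means of a normalized count. This takes the data-processing inequality on an enlarged probability space, followed by an estimate of the binary divergence. Moreover, if the oracles disagree only with probability $p$, normalizing the count by $n$ leaves a factor $p$ in front of $\ln n$. A further step is then needed to make $C_2$ independent of $\theta^{(0)}$. Here (1) and the concavity of the logarithm do all of this work.

## III. Proofs

### A. The key lemma.

For two configurations $\theta^{(0)}$ and $\theta^{(1)}$, let $\mu_j(i,x)$ be the mean reward of arm $i$ at covariate value $x$ under $\theta^{(j)}$, and let $a_j(x)=\pi^*(\theta^{(j)},x)$. Condition (2) below says that only pulls that are errors under $\theta^{(0)}$ help to tell the configurations apart.

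**Lemma 1:** *Suppose that $p:=\mathbb P\{a_0(X)\ne a_1(X)\}>0$ and that, for some $\Delta>0$,*

$$|\mu_1(i,X)-\mu_0(i,X)|\le\Delta\, I\{i\ne a_0(X)\}\quad\text{a.s.},\qquad i=1,2. \tag{2}$$

*Then for every $n$ the number $S=S_n^*(\{\theta^{(0)},\theta^{(1)}\})$ satisfies*

$$\frac{\Delta^2}{2\sigma^2}\,S+2\ln(1+S)\ge\ln(np). \tag{3}$$

*In particular, $S\ge(2-o(1))\,\sigma^2\Delta^{-2}\ln n$.*

*Proof of Lemma 1:* The left side of (3) is continuous in $S$, so it suffices to prove (3) with $S=S_n(\pi,\{\theta^{(0)},\theta^{(1)}\})$ for an arbitrary policy $\pi$. Let $\mathbb P_j$ be the distribution of $(X_t,Y_t)_{t\le n}$ under $\pi$ and $\theta^{(j)}$, and let $\mathbb E_j$ be the corresponding expectation. Put

$$N_j=\sum_{t=1}^nI\{\pi_t\ne a_j(X_t)\},\qquad M=\sum_{t=1}^nI\{a_0(X_t)\ne a_1(X_t)\}.$$

Thus $\mathbb E_jN_j\le S$ for $j=0,1$, and $M$ is binomial with parameters $n$ and $p$.

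Write $d_t=\mu_1(\pi_t,X_t)-\mu_0(\pi_t,X_t)$ and $\xi_t=Y_t-\mu_0(\pi_t,X_t)$. The policy and $P_X$ are the same under both configurations, so $\Lambda=d\mathbb P_1/d\mathbb P_0$ is a product of ratios of normal densities:

$$\ln\Lambda=\frac1{2\sigma^2}\sum_{t=1}^n(2d_t\xi_t-d_t^2).$$

Here $d_t$ is bounded and $\mathcal F_{t-1}$-measurable, $\mathbb E_0[\xi_t\mid\mathcal F_{t-1}]=0$, and $\sum_td_t^2\le\Delta^2N_0$ by (2). Therefore

$$\mathbb E_0\ln\Lambda\ge-\frac{\Delta^2}{2\sigma^2}\,S. \tag{4}$$

Whenever the oracles disagree, the policy differs from one of them. Hence $N_0+N_1\ge M$, which gives (1). Equivalently,

$$\Lambda\le\big[1+N_0\big]\cdot\big[(1+N_1)\Lambda\big]\cdot\Big[\frac1{1+M}\Big]. \tag{5}$$

The means of the three factors under $\mathbb P_0$ satisfy

$$\mathbb E_0[1+N_0]\le1+S,\qquad \mathbb E_0[(1+N_1)\Lambda]=\mathbb E_1[1+N_1]\le1+S,$$

$$\mathbb E_0\Big[\frac1{1+M}\Big]=\int_0^1\mathbb E_0[u^M]\,du=\int_0^1(1-p+pu)^n\,du\le\frac1{np}.$$

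Take logarithms in (5), and apply Jensen's inequality $\mathbb E_0\ln W\le\ln\mathbb E_0W$ to each factor. The result is

$$\mathbb E_0\ln\Lambda\le2\ln(1+S)-\ln(np),$$

which together with (4) proves (3).

Finally, (3) forces the minimax value $S$ to tend to infinity with $n$. Hence $\ln(1+S)=o(S)$, and the last assertion follows. ∎

*Remarks:*

1) Inequality (4) is the usual computation of the divergence. Applying Jensen's inequality to a likelihood ratio goes back at least to Wald (1945), and its use on the middle factor of (5) is the elementary half of the variational formula of Donsker and Varadhan (1975). The step that we have not seen elsewhere is to combine this with (1).

2) The constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018) also change measure directly in the losses. They involve the second moment of $\Lambda$, whereas the expected error count controls $\mathbb E_0\ln\Lambda$.

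### B. Proof of Theorem 1

The regression lines are $0$ and $\eta x$ under $\theta^{(0)}$, and $\eta+\eta x$ and $\eta$ under $\theta^{(1)}$. Thus both configurations belong to $\Theta_\eta$. The mean rewards of (arm 1, arm 2) are as follows.

| | $x=-1$ | $x=1$ |
|---|---|---|
| $\theta^{(0)}$ | $(0,-\eta)$ | $(0,\eta)$ |
| $\theta^{(1)}$ | $(0,\eta)$ | $(2\eta,\eta)$ |

In each column, the arm that is superior under $\theta^{(0)}$ keeps its mean, while the other arm gains $2\eta$ and overtakes it. Lemma 1 with $\Delta=2\eta$ and $p=1$ gives the bound for the pair, and hence for $\Theta_\eta$. ∎

### C. Proof of Theorem 2

Label the arms so that Definition 1 holds with $i=2$.

*Step 1: A direction that the oracle does not observe.* By the strong law of large numbers,

$$t^{-1}Q_2^{\pi^*}(t)\to\Sigma:=\mathbb E\big[ZZ^TI\{a_0(X)=2\}\big]\quad\text{a.s.}$$

The smallest eigenvalue of the left side lies in $[0,K/t]$, so $\Sigma$ is singular. Let $v$ be a unit vector with $\Sigma v=0$. Then $\mathbb E[(v^TZ)^2I\{a_0(X)=2\}]=0$, that is,

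$$v^TZ=0\quad\text{a.s. on }\{a_0(X)=2\}. \tag{6}$$

On the other hand $\mathbb E(v^TZ)^2\ge\lambda$, so $|v^TZ|\ge\sqrt\lambda$ with positive probability. Choose the sign of $v$ so that the event $A=\{v^TZ\ge\sqrt\lambda\}$ has positive probability.

*Step 2: Moving arm 2 in that direction.* Define

$$\theta^{(1)}=(\theta_1,\ \theta_2+C_1\eta\,v),$$

so that $\|\theta^{(0)}-\theta^{(1)}\|=C_1\eta$. Arm 1 is unchanged. The mean of arm 2 changes by $C_1\eta\,v^TZ$, which is at most $C_1\eta\rho$ in absolute value and, by (6), vanishes a.s. on $\{a_0(X)=2\}$. Thus (2) holds with $\Delta=C_1\eta\rho=2\rho^2\eta/\sqrt\lambda$.

On $A$ we have $a_0(X)=1$ a.s., again by (6). We also have $a_1(X)=2$ on $A$, because there

$$\mu_1(2,X)-\mu_1(1,X)=(\theta_2-\theta_1)^TZ+C_1\eta\,v^TZ\ge-\eta\rho+2\eta\rho>0 .$$

Hence $p\ge\mathbb P(A)>0$, and Lemma 1 shows that for all large $n$

$$S_n^*\big(\{\theta^{(0)},\theta^{(1)}\}\big)\ge\sigma^2\Delta^{-2}\ln n=C_2\,\sigma^2\eta^{-2}\ln n .\qquad∎$$
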